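# Non-stochastic Hereditary Bandits: Separate Learners Are Nearly Optimal up to Horizon $KL$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the maximum entry of a $K\times L$ matrix can be learned from bandit feedback when an oblivious adversary changes the matrix in every round. For certain rank-1 matrices, it is known that one learner for the rows and another for the columns suffice. We show that this design is nearly optimal for every *hereditary* structure, meaning one that survives deleting, duplicating and permuting rows and columns. The best entry may be fixed over time or unrestricted. For horizons $n\le KL$, two separate learners that apply fixed, class-dependent transformations to their feedback come within a factor $O(\log n)$ of the minimax regret of all centralized algorithms. That regret is determined, up to the same factor, by a convex program over $2\times2$ submatrices. With Bernoulli feedback, a dominant row and column, and a mild centering condition, a single algorithm that is not told the structure is optimal up to logarithms at every horizon. Both results extend to tensors. Finally, for fixed $d$, we consider hott-topics matrices of rank at most $d$, where the learner picks $d$ rows and $d$ columns and sees one click on their best entry. For $2d^2\le K\le L$, the minimax regret is $\tilde\Theta(\min\{n,\sqrt{(K^dL+L^d)n}\})$.

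## 1 Introduction

A marketer must pair one of $K$ customer segments with one of $L$ channels. Only the response to the chosen pair is observed, and preferences change over time. Treating every pair as an arm gives regret of order $\sqrt{KLn}$ in $n$ rounds, which is vacuous until $n$ exceeds $KL$.

Anonymous [n.d.] proposed the Low Rank Bandit (LRB) algorithm for this problem. One adversarial bandit algorithm picks the row, another picks the column, and both receive the same reward. Their analysis assumes rank-1 matrices with a fixed best entry and latent values of at least $\Delta$. It yields regret $\tilde O((\sqrt K+\sqrt L)\sqrt n/\Delta)$. (This is the bound that their argument gives. Their displayed theorem has $n$ in place of $\sqrt n$.) The proof rests on one inequality about the $2\times2$ submatrix spanned by the played entry and the best entry.

Three questions remain. Which structures can be learned by separate row and column learners? When can a centralized algorithm do better? What happens at rank $d$ with hott-topics structure on both factors, a case which that paper leaves open?

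Our answer to the first two questions is that the $2\times2$ argument is complete. If each learner may transform its feedback, then finding the best inequality is a convex program. The dual solution is a distribution over $2\times2$ matrices. Duplicating one row and one column of these matrices gives an instance that is hard for every algorithm.

We make four contributions.

1. For every hereditary class with a fixed or unrestricted best entry, separate learners are minimax optimal up to $O(\log n)$ when $n\le KL$ (Theorem 1). Hence such a class is either learnable in about $K+L$ rounds by separate learners, or needs order $KL$ rounds by any method (Corollary 1).
2. Suppose that feedback is Bernoulli, each coordinate has a dominant value, and a centering condition holds. We then determine the minimax regret up to logarithms at all horizons, for tensors of any fixed order. One algorithm attains it for all these classes simultaneously (Theorem 2).
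3. For rank-1 matrices with Bernoulli feedback and latent values in $[\Delta,1]$, we find the minimax rate when the best entry is fixed and $\Delta\le1/2$. When the best entry is unrestricted and $(K+L)\log n\ll n\ll KL$, the optimal approximation ratio is exactly $\Delta/(1-\Delta+\Delta^2)$ (Corollary 3).
4. We solve the two-sided hott-topics problem of fixed rank $d$ when only the reward of the chosen submatrix is observed (Theorem 3). For $K=L$, the effective number of arms is $K^{d+1}$, out of order $K^{2d}$ actions.

Section 2 gives background and Section 3 defines the problem. Section 4 presents the algorithms and Section 5 analyzes them. Section 6 treats low-rank matrices. Section 7 discusses related work and Section 8 concludes.

## 2 Background

Let $[n]=\{1,\dots,n\}$. Observations lie in an arbitrary set $\mathcal Y$, and all distributions on $\mathcal Y$ have finite support. We write $Pf$ for the expectation of $f$ under $P$. The *triangular discrimination* is

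$$D(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}=\max_{f:\mathcal Y\to[-1,1]}\big\{2Pf-2Qf-Pf^2-Qf^2\big\}.\tag{1}$$

The maximum is attained at $f=(P-Q)/(P+Q)$. Thus $D$ is jointly convex and at most 2. We also have $\sum_y\sqrt{P(y)Q(y)}\ge1-D(P,Q)/2$. For Bernoulli distributions with means $a,b\in[1/8,7/8]$, we have $D\le8(a-b)^2$.

We use two standard results.

* **Minimax theorem** [Fan, 1953]. Let $X$ be a compact convex set and $Y$ a convex set. If $\Gamma$ is continuous and convex on $X$ and concave on $Y$, then $\min_X\sup_Y\Gamma=\sup_Y\min_X\Gamma$.
* **Freedman's inequality** [Freedman, 1975]. Consider a martingale of $n$ steps started at 0, whose absolute increments and conditional variances are all at most $\kappa$. With probability at least $1-2e^{-\Lambda}$, its absolute value never exceeds $W(\kappa)=\sqrt{2\kappa n\Lambda}+\kappa\Lambda$.

A non-negative matrix has *hott topics* $I^*$ if each of its rows is a convex combination of the rows in $I^*$ and the zero vector. The notation $\tilde O$, $\tilde\Theta$ hides powers of logarithms of the horizon and the dimensions.

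## 3 Setting

An action is a point $x\in\mathcal X=[K_1]\times\dots\times[K_m]$. We assume $m\ge2$, $2m\le K_1\le\dots\le K_m$ and $n\ge3$. Matrices are the case $m=2$, with $K=K_1$ and $L=K_2$. For $S\subseteq[m]$, let $K_S=\prod_{k\in S}K_k$.

An observation $y$ has reward $r(y)\in[0,1]$, and we write $\bar P=Pr$. An *array* $M$ assigns a distribution $M(x)$ on $\mathcal Y$ to each action. Point masses model noise-free feedback. *Click feedback* means $\mathcal Y=\{0,1\}$ and $r(y)=y$.

A *marked array* is a pair $(M,x^*)$, where $x^*$ is an action. A nonempty class $\mathcal C$ of marked arrays of all sizes is **hereditary** if $(M,x^*)\in\mathcal C$ implies $(M\circ g,z)\in\mathcal C$ whenever $g=(g_1,\dots,g_m)$, $g_k:[K_k']\to[K_k]$ and $g(z)=x^*$. In words, rows may be permuted and duplicated, and unmarked rows may be deleted. Bounds on the rank, on the entries and on the latent values are all hereditary.

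Throughout, $\mathcal C$ is hereditary and of one of two kinds:

* *peaked*: the mark always maximizes $\bar M$;
* *free*: any entry of an array in the class may serve as its mark.

Before play, an adversary fixes $x^*$ and $M_1,\dots,M_n$ with $(M_t,x^*)\in\mathcal C$ for all $t$. Thus a peaked class has a fixed best entry, and a free class leaves the best entry unrestricted. In round $t$, the learner picks $x_t$ and observes $y_t\sim M_t(x_t)$. For $\alpha\in(0,1]$, its $\alpha$-regret is

$$R_\alpha(n)=\alpha\max_x\sum_{t=1}^n\bar M_t(x)-\mathbb E\sum_{t=1}^n\bar M_t(x_t).$$

For both kinds of class, we may take $x^*$ to attain this maximum. Let $R^*_\alpha(n)$ be the minimax value over all algorithms, including centralized ones. We omit $\alpha$ when it equals 1.

**Blocks.** Let $x^S$ be the action that agrees with $x^*$ on $S$ and with $x$ elsewhere. A *block* of $\mathcal C$ is a tuple $(M(x^S))_{S\subseteq[m]}$, where $(M,x^*)\in\mathcal C$ and $x$ is any action. For matrices, a block is a $2\times2$ submatrix, possibly with a repeated row or column. Let $\mathcal B$ be the convex hull of the blocks. For $P=(P_S)_S\in\mathcal B$, define

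$$\operatorname{gap}_\alpha(P)=\alpha\bar P_{[m]}-\bar P_\emptyset,\qquad\iota(P)=\sum_{k=1}^m\frac{D(P_{\{k\}},P_\emptyset)}{K_k},$$

$$\omega_\alpha(\varepsilon)=\sup\{\operatorname{gap}_\alpha(P):P\in\mathcal B,\ \iota(P)\le\varepsilon\}.$$

The modulus $\omega_\alpha$ measures how much reward can be hidden from a learner who corrects one coordinate at a time.

Taking $x=x^*$ gives a constant block $P^0$. To *dilute* $P$ by $s\in[0,1]$ is to replace it with $sP+(1-s)P^0$. This multiplies every $\bar P_S-\bar P_\emptyset$ by $s$, and every $D(P_S,P_\emptyset)$ by at most $s$. Each $\omega_\alpha$ is concave and non-decreasing, and $\omega(0)\ge0$. Hence

$$\omega(c\varepsilon)\le c\,\omega(\varepsilon)\qquad\text{for }c\ge1.\tag{2}$$

Some results need two further conditions. A class with click feedback is *centered* if $\mathcal B$ contains a constant tuple with mean in $[1/4,3/4]$. Diluting with that tuple by $s\le1/2$ gives a $P'$ with

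$$D(P'_S,P'_\emptyset)\le8s^2(\bar P_S-\bar P_\emptyset)^2.\tag{3}$$

A class is *dominated* if $\bar M(x^{\{k\}})\ge\bar M(x)$ for all its members and all $x,k$. Dominated classes are peaked.

## 4 Algorithms

Algorithm 1 keeps the architecture of LRB and changes two things. Learner $k$ replaces the reward with a fixed function $f_k:\mathcal Y\to[-1,1]$ of the observation, and it uses log-barrier mirror descent. Lemma 1 supplies the functions $f_k$. Let $B(p,q)=\sum_a\big(p_a/q_a-1-\ln(p_a/q_a)\big)$.

> **Algorithm 1: Separate learners** (code of learner $k$)
>
> Let $p_1$ be uniform on $[K_k]$. For $t=1,\dots,n$:
> 1. Draw $x_{t,k}\sim p_t$ with private randomness, and observe $y_t$.
> 2. Set $\hat g_t(a)=f_k(y_t)\,\mathbf 1\{x_{t,k}=a\}/p_t(a)$.
> 3. Let $p_{t+1}$ maximize $\frac12\langle p,\hat g_t\rangle-B(p,p_t)$ over the simplex.

Algorithm 2 is for dominated classes. It is centralized, but it does not know the class. It uses the width $W$ of Section 2 with $\Lambda=\ln(2n|\mathcal X|^2)$.

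> **Algorithm 2: Elimination on all marginals**
>
> Set $A_k=[K_k]$, and write $A_S=\prod_{k\in S}A_k$. Set $Z(b)=0$ for every partial action $b$. For $t=1,\dots,n$:
> 1. Draw $x_t$ uniformly from $A_{[m]}$, and observe $y_t$.
> 2. For each nonempty $S$, add $|A_S|\,r(y_t)$ to $Z(x_{t,S})$.
> 3. Remove $a$ from $A_k$ if $Z(a',c)-Z(a,c)>2W(K_S)$ for some $S\ni k$, $a'\in A_k$ and $c\in A_{S\setminus\{k\}}$. Skip this step if it would empty a set.

### 4.1 Practical Considerations

The learners in Algorithm 1 share no randomness and never see each other's actions. The functions $f_k$ depend on the class, the dimensions, $n$ and $\alpha$. For noise-free feedback over a finite $\mathcal Y$, they come from a convex program whose size depends only on $|\mathcal Y|$ and $m$.

A useful transformation need not be monotone. Suppose that the marked entry is 1, the rest of its row and column is 0, and all other entries are $1/2$. Then every entry of value $1/2$ is an equilibrium for the raw reward. The choice $f(1/2)=-1$, $f(0)=0$, $f(1)=1$ gives each learner a dominant action.

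## 5 Analysis

**Theorem 1.** *Let $\mathcal C$ be a peaked or free hereditary class.*

*(a) For every $n$ and $\alpha$, there are functions $f_k$ with which Algorithm 1 has*
$$R_\alpha(n)\le n\,\omega_\alpha\!\left(\frac{5m\ln n}{n}\right).$$
*In particular, $R(n)\le5m\ln n\cdot n\,\omega(1/n)$.*

*(b) If $n\le K_1K_2$, then $R^*(n)\ge2^{-12}m^{-2}\,n\,\omega(1/n)$.*

*(c) If $m=2$ and $\mathcal C$ is centered with click feedback, then for every $n$,*
$$R^*(n)\ge2^{-12}\min\{n\,\omega(1/n),\sqrt{KLn}\}.$$

The proof uses three lemmas. The first turns the modulus into an inequality that holds for every block.

**Lemma 1.** *For every $\varepsilon>0$, there are $\lambda\ge0$ and $f_k:\mathcal Y\to[-1,1]$ such that every $P\in\mathcal B$ satisfies*

$$\operatorname{gap}_\alpha(P)\le\omega_\alpha(\varepsilon)+\lambda\left(\sum_{k=1}^m\frac{2P_{\{k\}}f_k-2P_\emptyset f_k-P_\emptyset f_k^2}{K_k}-\varepsilon\right).\tag{4}$$

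*Proof.* Let $\lambda\ge0$ be a supergradient of $\omega_\alpha$ at $\varepsilon$. For every $P\in\mathcal B$,
$$\operatorname{gap}_\alpha(P)\le\omega_\alpha(\iota(P))\le\omega_\alpha(\varepsilon)+\lambda(\iota(P)-\varepsilon).$$
Define
$$\Gamma(f,P)=\operatorname{gap}_\alpha(P)-\lambda\sum_k\frac{2P_{\{k\}}f_k-2P_\emptyset f_k-P_{\{k\}}f_k^2-P_\emptyset f_k^2}{K_k}.$$
By (1), $\min_f\Gamma(f,P)=\operatorname{gap}_\alpha(P)-\lambda\iota(P)\le\omega_\alpha(\varepsilon)-\lambda\varepsilon$.

The set $[-1,1]^{[m]\times\mathcal Y}$ is compact in the product topology. The function $\Gamma$ is affine in $P$ and convex in $f$. It is continuous in $f$ because supports are finite. By the minimax theorem, one $f$ satisfies $\Gamma(f,P)\le\omega_\alpha(\varepsilon)-\lambda\varepsilon$ for all $P$. Since $P_{\{k\}}f_k^2\ge0$, this implies (4). ∎

The second lemma is the usual second-order bound for the log barrier [Foster *et al.*, 2016; Wei and Luo, 2018]. For a run of any algorithm, define its *average block* $P\in\mathcal B$ by
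$$P_S=\frac1n\sum_{t=1}^n\mathbb E\,M_t(x_t^S).$$
Then $R_\alpha(n)=n\operatorname{gap}_\alpha(P)$.

**Lemma 2.** *For each $k$, the average block of Algorithm 1 satisfies*
$$n\,(2P_{\{k\}}f_k-2P_\emptyset f_k-P_\emptyset f_k^2)\le5K_k\ln n.$$

*Proof.* Let $g_t=f_k(y_t)$. Let $u$ put mass $1-1/n$ on $x_k^*$ and spread the remaining mass uniformly. The optimality condition for $p_{t+1}$ gives
$$\tfrac12\langle u-p_t,\hat g_t\rangle\le B(u,p_t)-B(u,p_{t+1})+\Big[\tfrac12\langle p_{t+1}-p_t,\hat g_t\rangle-B(p_{t+1},p_t)\Big].$$
Keeping only the played coordinate, the bracket is at most
$$\sup_{w>0}\Big\{\frac{g_t}2(w-1)-(w-1-\ln w)\Big\}=-\frac{g_t}2-\ln\Big(1-\frac{g_t}2\Big)\le\frac{g_t^2}4.$$
We have $B(u,p_1)\le K_k\ln n$ and $\langle p_t,\hat g_t\rangle=g_t$. Summing over $t$ gives
$$\sum_t\big(2\langle u,\hat g_t\rangle-2g_t-g_t^2\big)\le4K_k\ln n.$$

Given the past, the learners draw independently. Therefore $\mathbb E\hat g_t(x_k^*)=\mathbb E\,M_t(x_t^{\{k\}})f_k$, and $|\mathbb E\hat g_t(a)|\le1$ for every $a$. Replacing $u$ with the point mass at $x_k^*$ changes the expected sum by at most $4\le K_k\ln n$. ∎

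The third lemma drives all our lower bounds.

**Lemma 3.** *Let $z$ be a random parameter. Let $P^z$ and $Q$ be stochastic bandits on one finite action set, with $Q$ independent of $z$, and let $T_z$ be a set of actions. Suppose that every action $x$ satisfies*
$$\mathbb E_zD(P^z(x),Q(x))\le\delta/n,\qquad\Pr(x\in T_z)\le\beta.$$
*Then any algorithm run on $P^z$ spends an expected fraction at least $1-\beta-2\delta^{1/3}$ of its $n$ rounds outside $T_z$.*

*Proof.* Fix $z$ and the algorithm's coins. Halt just before any round that would bring $\sum_tD(P^z(x_t),Q(x_t))$ above $b=\delta^{2/3}$.

A round that spends $b'$ of this budget has affinity $\sum_y\sqrt{P^z(x_t)(y)\,Q(x_t)(y)}\ge1-b'/2$. By backward induction on the rounds, the two laws of the halted transcript have affinity at least $1-b/2$. Their total variation distance is therefore at most $\sqrt b=\delta^{1/3}$.

Let $X$ be the fraction of rounds outside $T_z$ if the run is not halted, and 0 otherwise. Under $Q$, the actions of the unhalted run are independent of $z$. Averaging over $z$ and the coins, Markov's inequality gives $\mathbb EX\ge1-\beta-\delta/b$ under $Q$. Passing to $P^z$ loses at most another $\delta^{1/3}$. ∎

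*Proof of Theorem 1.* (a) Apply Lemma 1 with $\varepsilon=5m\ln n/n$. By Lemma 2, the parenthesis in (4) is non-positive at the average block. This proves the first bound, and (2) gives the second.

(b) Write any $P\in\mathcal B$ as a mixture of blocks. Draw $z$ uniformly from $\mathcal X$, and let $S(x)=\{k:x_k=z_k\}$. In each round, draw an independent block from the mixture and let $M_t(x)$ be its component $S(x)$. By heredity, $(M_t,z)\in\mathcal C$.

The learner now faces the stochastic bandit $P^z(x)=P_{S(x)}$. Let $Q(x)=P_\emptyset$ and $T_z=\{x:S(x)\ne\emptyset\}$, so that we may take $\beta=m/K_1\le1/2$. The best entry in hindsight earns at least $n\max_S\bar P_S$ in expectation. Relative to this level, no action has a negative gap, and actions outside $T_z$ have gap at least $\operatorname{gap}(P)$. Lemma 3 with $\delta=2^{-9}$ shows that

$$\max_x\mathbb E_zD(P_{S(x)},P_\emptyset)\le\frac{2^{-9}}n\quad\Longrightarrow\quad R^*(n)\ge\frac n4\operatorname{gap}(P).\tag{5}$$

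We have $\Pr(S(x)=S)\le1/K_S$ and $\Pr(|S(x)|\ge2)\le m^2/(2K_1K_2)$. Since $D\le2$,

$$\mathbb E_zD(P_{S(x)},P_\emptyset)\le\iota(P)+\frac{m^2}{K_1K_2}.\tag{6}$$

If $\iota(P)\le1/n$ and $n\le K_1K_2$, the right side is at most $2m^2/n$. Dilute $P$ by $2^{-10}m^{-2}$, apply (5), and take the supremum over $P$.

(c) Take $P$ with $\iota(P)\le1/n$ and gap $g>0$. Dilute it with the centered tuple by $s=2^{-10}\min\{1,\sqrt{KL/n}/g\}$. Using (3) for $S=\{1,2\}$, the expectation in (5) is at most $s/n+8s^2g^2/(KL)\le2^{-9}/n$. Hence $R^*(n)\ge nsg/4$, which gives the claim. ∎

Define a number that depends on the class but not on the dimensions:
$$\gamma_\alpha=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\operatorname{gap}_\alpha(P):P\in\mathcal B,\ \sum_kD(P_{\{k\}},P_\emptyset)\le\varepsilon\Big\}.$$

**Corollary 1.** *Fix $m$ and a peaked or free hereditary class.*

*(a) If $\gamma_1=0$, Algorithm 1 has regret $o(n)$ whenever $K_m\ln n/n\to0$. If $\gamma_1>0$, then $R^*(n)=\Omega(n)$ for all $n\le K_1K_2$.*

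*(b) If $K_m\ln n/n\to0$ and $n/(K_1K_2)\to0$, then $R^*_\alpha(n)/n\to\gamma_\alpha$, and Algorithm 1 attains this limit.*

*Proof.* Since $\sum_kD(P_{\{k\}},P_\emptyset)\le K_m\iota(P)$, both upper bounds follow from Theorem 1(a). The lower bound in (a) follows from Theorem 1(b) and $\omega(1/n)\ge\gamma_1$.

For (b), choose $P$ with $\iota(P)\le n^{-2}$ and $\operatorname{gap}_\alpha(P)\ge\gamma_\alpha-1/n$, and use the construction above. The assumptions force $K_1\to\infty$. By (6), both $\delta$ and $\beta$ in Lemma 3 tend to 0. The learner thus earns at most $n(\bar P_\emptyset+o(1))$, while the mark earns $n\bar P_{[m]}$. ∎

**Discussion 1.** For matrices with $n\le KL$, centralization gains at most a logarithmic factor. Under the conditions of Theorem 1(c), the better of Algorithm 1 and Exp3 on all entries [Auer *et al.*, 2002] is optimal up to logarithms at every horizon.

For dominated classes, we can remove both the restriction on the horizon and the need to know the class. Let
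$$\rho(n)=\sup\big\{\operatorname{gap}(P):P\in\mathcal B,\ \bar P_S-\bar P_\emptyset\le\sqrt{K_S/n}\ \text{ for all }S\subseteq[m]\big\}.$$

**Theorem 2.** *On every dominated hereditary class, Algorithm 2 has $R(n)\le12m\Lambda^{3/2}\,n\rho(n)$. If the class is also centered with click feedback, then $R^*(n)\ge2^{-8-m/2}\,n\rho(n)$.*

We first record a counting fact.

**Lemma 4.** *Let $A^1\supseteq A^2\supseteq\cdots$ be finite sets. Suppose that $g_t(a)\ge0$ and $\sum_{t:a\in A^t}g_t(a)\le G$ for every $a$. Then, omitting empty sets,*
$$\sum_t\frac1{|A^t|}\sum_{a\in A^t}g_t(a)\le G(1+\ln|A^1|).$$

*Proof.* Order the elements by decreasing lifetime. While the $j$-th element is present, $|A^t|\ge j$. It therefore contributes at most $G/j$. ∎

*Proof of Theorem 2.* For a partial action $b\in A_S$, let $\mu_t(b)$ be the average of $\bar M_t$ over its active completions in round $t$. While $b$ is active, the increment of $Z(b)$ has conditional mean $\mu_t(b)$, lies in $[0,K_S]$, and has second moment at most $K_S$. There are at most $|\mathcal X|^2$ partial actions. By Freedman's inequality, with probability at least $1-1/n$, every $Z(b)$ stays within $W(K_S)$ of the running sum of $\mu_t(b)$ while $b$ is active.

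On this event, dominance implies that no $x_k^*$ is removed. Fix $S$ and $k\in S$, and define
$$g_t(a)=\mu_t(x_S^*)-\mu_t(a,x^*_{S\setminus\{k\}})\ge0.$$
If $a$ is active in round $t$, then $\sum_{s<t}g_s(a)\le4W(K_S)$. Thus Lemma 4 applies with $G=4W(K_S)+1$.

The average of $g_t$ over $A_k$ is the conditional mean of $\bar M_t(x_t^S)-\bar M_t(x_t^{S\setminus\{k\}})$. Adding 1 for the failure event, the average block satisfies
$$n(\bar P_S-\bar P_{S\setminus\{k\}})\le(4W(K_S)+2)\Lambda.$$
If $K_S\Lambda\le n$, then $4W(K_S)+2\le12\sqrt{K_Sn\Lambda}$. Removing the elements of $S$ one at a time gives

$$\bar P_S-\bar P_\emptyset\le12m\Lambda^{3/2}\sqrt{K_S/n}.\tag{7}$$

If $K_S\Lambda>n$, then (7) is trivial. Diluting $P$ by $1/(12m\Lambda^{3/2})$ makes it feasible for $\rho(n)$, which proves the upper bound.

For the lower bound, dilute a feasible $P$ with the centered tuple by $s=2^{-6-m/2}$. By (3), the expectation in (5) is at most $\sum_SK_S^{-1}\cdot8s^2K_S/n=2^{-9}/n$. Now apply (5). ∎

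**Corollary 2.** *Fix a dominated, centered hereditary class with click feedback that has a block of positive gap, and let all $K_k=K$. There is an integer $\ell\in[m]$ such that $R^*(n)=\Omega(n)$ for $n\le K^\ell$, while Algorithm 2 has regret $o(n)$ whenever $K^\ell\Lambda^3/n\to0$.*

*Proof.* Let $\ell$ be the least integer with the following property: every $P$ in the closure of $\mathcal B$ with $\bar P_S=\bar P_\emptyset$ for all $|S|\le\ell$ has zero gap. The upper bound follows from (7) and compactness.

By minimality, some $P$ in the closure has positive gap and $\bar P_S=\bar P_\emptyset$ for all $|S|<\ell$. For $n\le K^\ell$, the constraints with $|S|\ge\ell$ in $\rho(n)$ are vacuous. Hence $\rho(n)\ge\operatorname{gap}(P)$, and Theorem 2 applies. ∎

**Discussion 2.** Inequality (7) says that every group $S$ of coordinates simultaneously has regret $\tilde O(\sqrt{K_Sn})$, as if it were the only learner. This is why Algorithm 2 needs no knowledge of the structure.

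## 6 Low-Rank Matrices

### 6.1 Rank 1

**Corollary 3.** *Consider click feedback with means $u_tv_t^\top$, where all latent values lie in $[\Delta,1]$, $0<\Delta<1$, and $4\le K\le L$.*

*(a) If the best row and column are the same in every round and $\Delta\le1/2$, then*
$$R^*(n)=\tilde\Theta\Big(\min\big\{n,\ \sqrt{KLn},\ \sqrt{Ln}+\sqrt{Kn}/\Delta\big\}\Big).$$

*(b) For unrestricted sequences, fix $\Delta$ and let $L\ln n/n\to0$ and $n/(KL)\to0$. Then $\alpha$-regret at most $o(n)$ is achievable if and only if*
$$\alpha\le\frac{\Delta}{1-\Delta+\Delta^2}.$$
*In that case Algorithm 1 achieves it.*

*Proof.* A block is described by $(u,u^*,v,v^*)$ and has means $uv$, $u^*v$, $uv^*$, $u^*v^*$.

(a) The class is dominated and centered, so we estimate $\rho(n)$. Every block satisfies
$$u^*v^*-uv\le(u^*v-uv)/\Delta+(uv^*-uv).$$
This linear inequality extends to $\mathcal B$. Together with the constraint for $S=\{1,2\}$, it gives the upper bound. For the lower bound, dilute $(\Delta,1,\Delta,1)$ by $\min\{1,\sqrt{KL/n},\sqrt{K/n}/\Delta\}$, and dilute $(1,1,\Delta,1)$ by $\min\{1,\sqrt{L/n}\}$. Both results are feasible, and both original blocks have gap at least $1/2$.

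(b) For $a,b\in[\Delta,1/\Delta]$, we have $2\Delta(1+ab)\le(1+\Delta^2)(a+b)$. Both sides are affine in each variable, so it suffices to check the four corners. Taking $a=u^*/u$ and $b=v^*/v$ shows that on $\mathcal B$,
$$2\Delta(\bar P_\emptyset+\bar P_{\{1,2\}})\le(1+\Delta^2)(\bar P_{\{1\}}+\bar P_{\{2\}}).$$
Hence $\gamma_\alpha\le0$ for $\alpha\le\Delta/(1-\Delta+\Delta^2)$.

Conversely, mix $(\Delta,1,\Delta,1)$ and $(1,\Delta,1,\Delta)$ in the proportion $1:\Delta$. The four means are $\Delta$, $\Delta$, $\Delta$ and $1-\Delta+\Delta^2$. Thus $\gamma_\alpha>0$ for every larger $\alpha$. Apply Corollary 1(b). ∎

### 6.2 Rank $d$

Now let $M_t=U_tV_t^\top\in[0,1]^{K\times L}$, where $U_t$ and $V_t$ are non-negative and have $d$ columns. They have hott topics $I^*$ and $J^*$, which are sets of size $d$ that do not depend on $t$. The factors need not have full rank.

The learner picks nonempty sets $I$ and $J$ of at most $d$ rows and $d$ columns. It observes one click with mean
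$$F_t(I,J)=\max_{i\in I,\,j\in J}M_t(i,j).$$
The hott-topics property gives

$$F_t(I^*,J)\ge F_t(I,J),\qquad F_t(I,J^*)\ge F_t(I,J).\tag{8}$$

Regret is measured against $F_t(I^*,J^*)$, the largest entry of $M_t$. Because the chosen sets can overlap, this problem needs its own analysis.

**Theorem 3.** *For fixed $d\ge1$ and $2d^2\le K\le L$, the minimax regret of this problem is*
$$\tilde\Theta\Big(\min\big\{n,\sqrt{(K^dL+L^d)\,n}\big\}\Big).$$
*The constants depend on $d$. The lower bound has no logarithmic factor and uses only $0/1$ matrices of rank at most 2.*

*Proof of the upper bound.* Let $\kappa=2(K^dL+L^d)$ and $\Lambda=\ln(2n\kappa)$. Maintain families $A$ and $A'$ of active $d$-sets of rows and columns, initially all of them. Let $E$ be the union of the sets in $A'$. In each round, draw $I$ uniformly from $A$ and toss a fair coin.

* On heads, draw $J$ uniformly from $A'$. Add $2|A'|y_t$ to $Z(J)$.
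* On tails, draw $j$ uniformly from $E$, and then $J$ uniformly from the active sets containing $j$. Add $2|A||E|y_t$ to $Z(I,j)$.

Remove $J$ if $Z(J')-Z(J)>2W(\kappa)$ for an active $J'$. Remove $I$ if $Z(I',j)-Z(I,j)>2W(\kappa)$ for an active $I'$ and some $j\in E$. As before, never empty a family.

The increment of $Z(J)$ has conditional mean $\mu_t(J)$, the average of $F_t(I,J)$ over $I\in A$. The increment of $Z(I,j)$ has conditional mean $\mu_t(I,j)$, the average of $F_t(I,J)$ over active $J\ni j$. With probability at least $1-1/n$, all active statistics stay within $W(\kappa)$ of the running sums of their means. On this event, $I^*$ and $J^*$ survive by (8). Moreover, each of the non-negative gaps
$$\mu_t(J^*)-\mu_t(J),\qquad\mu_t(I^*,j)-\mu_t(I,j)\quad(j\in J^*)$$
sums to at most $G=4W(\kappa)+1$ over the lifetime of $J$ or $I$.

Split the regret of a round as
$$\big[F_t(I^*,J^*)-F_t(I,J^*)\big]+\big[F_t(I,J^*)-F_t(I,J)\big].$$
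Averaged over $I$, the second bracket equals $\mu_t(J^*)-\mu_t(J)$. Its conditional means sum to at most $G\Lambda^2$. To see this, apply Lemma 4 once for heads. For tails, apply it to the sets containing each $j$, and then again to $E$.

For the first bracket, let $j\in J^*$ be a column containing the largest entry of $M_t$. Every $J'\ni j$ has $F_t(I^*,J')=F_t(I^*,J^*)$ and $F_t(I,J')\le F_t(I,J^*)$. The bracket is therefore at most
$$\sum_{j\in J^*}\big(\mu_t(I^*,j)-\mu_t(I,j)\big).$$
By Lemma 4, its conditional means sum to at most $dG\Lambda$. The regret is thus at most $\min\{n,G(\Lambda^2+d\Lambda)+1\}$, which has the claimed order. ∎

For the lower bound, split the rows into $d$ fixed groups of size at least $\lfloor K/d\rfloor$. Form $I^*$ by marking one uniformly random row in each group. Form $J^*$ independently in the same way, and let $z=(I^*,J^*)$.

A row labeling $\tau:[K]\to\{0,1,2\}$ is *legal* if every nonzero label that it uses occurs on $I^*$. Legal column labelings $\sigma$ are defined likewise. For legal $\tau$ and $\sigma$, the matrix $\mathbf 1\{\tau(i)+\sigma(j)\ge3\}$ is allowed. For $d\ge2$, assign labels $0,1,2$ the row vectors $(0,0),(0,1),(1,1)$ and the column vectors $(0,0),(1,0),(0,1)$, padded with zeros. For $d=1$, only labels 0 and 2 will occur, so the rank is at most 1.

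The reward function of this matrix is

$$F_{\tau,\sigma}=a_\tau\otimes a_\sigma-e_\tau\otimes e_\sigma,\qquad a_\tau(I)=\mathbf 1\{\max\nolimits_I\tau\ge1\},\quad e_\tau(I)=\mathbf 1\{\max\nolimits_I\tau=1\}.\tag{9}$$

The *spike* gives label 2 to the marked rows and columns, and label 0 to the rest. Its reward function is $h\otimes h$, where $h$ indicates that a set contains a marked index. Call $(I,J)$ *revealing* if $I=I^*$ and $J$ meets $J^*$, or if $J=J^*$ and $I$ meets $I^*$. The next lemma hides the spike from all other actions.

**Lemma 5.** *There are a constant $c=c(d)$ and a function $F_0$ with values in $[0,c]$, independent of $z$, with the following property. For every $z$, some non-negative measure $\lambda_z$ on legal pairs has total mass at most $c$, gives the spike mass at least 1, and satisfies $\int F_{\tau,\sigma}\,d\lambda_z=F_0$ on all non-revealing actions.*

*Proof.* Each group consists of two *cells*: its marked index and its other indices. The *shape* of a set is the collection of cells that it meets. A shape has at most $d$ cells. It is *full* if it has one cell from every group.

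Let $\mathcal H$ be the space of functions of the shape that are constant on full shapes. Let $\mathcal Z$ be the sum of $\mathcal H\otimes\mathcal H$ and the space of functions of two shapes that are supported on revealing actions. Call a function *attainable* if, modulo $\mathcal Z$, it is a non-negative combination of functions (9) whose labelings are legal and constant on cells. All these objects depend only on $d$.

*Step 1: $-h\otimes h$ is attainable.* Let $\mathcal S$ be the family of shapes that contain a marked cell, excluding the shape made of all $d$ marked cells. For $C\in\mathcal S$, give label 1 to the marked cells of $C$, label 0 to its other cells, and label 2 to all remaining cells. This labeling is legal.

Write $a_C$ and $e_C$ for its functions in (9). At most $d-1$ cells have label 0, so $a_C\in\mathcal H$. Also,
$$e_C(I)=h(I)\,\mathbf 1\{\operatorname{shape}(I)\subseteq C\}.$$
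By (9), $-e_C\otimes e_{C'}$ is attainable for all $C,C'\in\mathcal S$.

We claim that $+e_C\otimes e_{C'}$ is also attainable unless both shapes are full. By symmetry, suppose that $C$ is not full, so that $e_C\in\mathcal H$. If $C'$ is not full either, the product lies in $\mathcal Z$.

Otherwise, pick a marked column $j$ in $C'$. Give it label 2 and give all other columns label 1. This is legal, because $\mathcal S\ne\emptyset$ forces $d\ge2$. Formula (9) becomes
$$(a_C-e_C)\otimes1+e_C\otimes\mathbf 1\{j\in J\},$$
so its last term is attainable. On full shapes,
$$\mathbf 1\{j\in J\}=\mathbf 1\{J=J^*\}+\sum_{C''}e_{C''}(J),$$
where the sum is over the full $C''\in\mathcal S$ that contain the cell $\{j\}$. The difference between the two sides therefore lies in $\mathcal H$. The function $e_C\otimes\mathbf 1\{J=J^*\}$ is supported on revealing actions. Hence $\sum_{C''}e_C\otimes e_{C''}$ is attainable. Adding $-e_C\otimes e_{C''}$ for every $C''\ne C'$ proves the claim.

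The functions $e_C$ are triangular with respect to inclusion, so they form a basis of the functions supported on $\mathcal S$. Write $\mathbf 1_{\mathcal S}=\sum_Cb_Ce_C$. Full shapes are maximal, so they have $b_C=1$. It follows that every term of
$$-\mathbf 1_{\mathcal S}\otimes\mathbf 1_{\mathcal S}=-\sum_{C,C'}b_Cb_{C'}\,e_C\otimes e_{C'}$$
is attainable. Finally, $h\otimes h-\mathbf 1_{\mathcal S}\otimes\mathbf 1_{\mathcal S}$ is the indicator of the revealing actions. This completes Step 1.

Adding the spike, we obtain a non-negative combination that equals $-\Phi$ on non-revealing actions, for some $\Phi\in\mathcal H\otimes\mathcal H$.

*Step 2: cancelling $\Phi$.* Define a random labeling whose law $\nu$ does not depend on $z$. Choose a group $k_0$ uniformly and label all of it 2. For each other group $l$, independently draw $\zeta_l$ uniformly from $d+1$ fixed distinct points of $(0,1)$. Label its indices independently, 0 with probability $\zeta_l$ and 2 otherwise. This labeling is legal for every $z$.

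Let $C$ be a non-full shape or the empty set, and let $k$ be a group that $C$ misses. For $l\ne k$, let $i_l^*$ be the marked index of group $l$. Set $t_l=0$ if its cell lies in $C$, and $t_l=2$ otherwise. Set $q_l=1$ if the unmarked cell of group $l$ lies in $C$, and $q_l=0$ otherwise. Lagrange interpolation gives a function $w_l$ with $\mathbb E[w_l(\zeta_l)\zeta_l^p]=q_l^p$ for $0\le p\le d$, where $0^0=1$. Define
$$\phi_C=d\,\mathbf 1\{k_0=k\}\prod_{l\ne k}w_l(\zeta_l)\,\frac{\mathbf 1\{\tau(i_l^*)=t_l\}}{\Pr(\tau(i_l^*)=t_l\mid k_0=k,\zeta_l)}.$$
This weight is bounded in terms of $d$. Independence across groups gives $\mathbb E_\nu\phi_C=1$ and
$$\mathbb E_\nu\big[\phi_C\,\mathbf 1\{\tau=0\text{ on }I\}\big]=\mathbf 1\{\operatorname{shape}(I)\subseteq C\}.$$

Thus $\mathbb E_\nu[\phi_Ca_\tau]=1-\mathbf 1\{\operatorname{shape}\subseteq C\}$, and these functions span $\mathcal H$. Since $e_\tau=0$ under $\nu$, we can write $\Phi=\mathbb E_{\nu\otimes\nu}[\phi F_{\tau,\sigma}]$ with $|\phi|\le\phi_0$, where $\phi_0$ depends only on $d$.

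Add the non-negative measure with density $\phi_0+\phi$ relative to $\nu\otimes\nu$ to the combination from Step 1. On non-revealing actions, the total equals $F_0=\phi_0\,\mathbb E_{\nu\otimes\nu}F_{\tau,\sigma}$, which does not depend on $z$. ∎

*Proof of the lower bound in Theorem 3.* Let $\varepsilon\le1/(2c)$. Draw the matrices independently from the mixture that gives weight $1/4$ to the all-ones matrix, weights $\varepsilon\lambda_z$ to the matrices of Lemma 5, and the remaining weight to the zero matrix. Compare this bandit with the bandit $Q$ whose means are $1/4+\varepsilon F_0$.

All means lie in $[1/4,3/4]$. The two bandits differ only on revealing actions, and there by at most $c\varepsilon$. Since $K\le L$, a fixed action is revealing with probability $O(1/(K^dL))$.

Let $T_z$ be the set of actions for which $I$ meets $I^*$. A fixed action lies in $T_z$ with probability at most $d/\lfloor K/d\rfloor\le1/2$. Outside $T_z$, the spike creates a gap of at least $\varepsilon$. Take $\varepsilon$ to be a small multiple, depending on $d$, of $\min\{1,\sqrt{K^dL/n}\}$. Lemma 3 then gives regret at least $n\varepsilon/4$.

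For the other term, replace $\lambda_z$ with the following law. Label all rows 2. Label the columns 0 or 2 by fair coins, conditioned on an odd number of 2s in $J^*$. This labeling is legal. Its mean reward is 1 at $J=J^*$ and $1-2^{-|J|}$ at every other $J$. Let $F_0=1-2^{-|J|}$ and let $T_z$ be the actions with $J=J^*$, an event of probability $O(L^{-d})$ and at most $1/2$. Outside $T_z$, the gap is at least $2^{-d}\varepsilon$. The same argument gives regret $\Omega(\min\{n,\sqrt{L^dn}\})$. ∎

## 7 Related Work

**Low-Rank and Factored Bandits:** Our starting point is Anonymous [n.d.], from which we take the use of separate learners and the $2\times2$ decomposition. Stochastic versions were studied by Katariya *et al.* [2016] at rank 1 and by Kveton *et al.* [2017] under hott topics. Lee *et al.* [2023] and Baby and Pal [2024] study stochastic models in which the learner does not choose the row. Zimmert and Seldin [2018] use coordinatewise dominance and elimination to obtain gap-dependent bounds for stochastic factored bandits. Allesiardo *et al.* [2017] use randomized elimination with changing means. Algorithm 2 builds on these two ideas by testing marginals of every order.

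**Moduli of Continuity:** Duality between a modulus of continuity and an optimal statistic is a classical idea in estimation [Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019], and Lemma 1 follows that approach. Lattimore and György [2021] and Foster *et al.* [2022] relate adversarial regret to complexity measures defined on the whole action space, using centralized algorithms. Theorem 1 shows that under heredity, and up to horizon $K_1K_2$, blocks of $2^m$ entries and independent learners suffice. We are not aware of an earlier result of this form.

**Smoothness and Utility Design:** Inequality (4) is a smoothness inequality in the spirit of Roughgarden [2015], with an added variance term. Nadav and Roughgarden [2010] and Paccagnan *et al.* [2020] use duality to analyze or optimize equilibrium guarantees. Our dual solutions give lower bounds against all learning algorithms. Vondrák [2013] and Chou *et al.* [2021] likewise turn small gap examples into lower bounds, for value queries and for sketches.

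**Combinatorial and Multi-player Bandits:** Chen *et al.* [2021] hide a good subset from all other subsets to prove lower bounds for non-linear rewards. Our $L^d$ bound uses the same idea. The $K^dL$ bound needs the two-sided cancellation of Lemma 5. Bubeck *et al.* [2019] and Gan [2026] study non-communicating adversarial learners in a collision model, which differs from our common-feedback model.

## 8 Conclusions

For peaked or free hereditary classes of matrices, separate row and column learners with transformed feedback are minimax optimal up to a logarithm for all $n\le KL$. Their regret is determined by $2\times2$ submatrices. For dominated, centered classes with click feedback, one algorithm is nearly optimal at all horizons. For two-sided hott topics of fixed rank, the click-feedback problem has $K^dL+L^d$ effective arms.

Three questions remain open. We do not know whether the logarithm in Theorem 1 is needed. For general feedback, we have no characterization beyond horizon $K_1K_2$. Finally, the lower bound in Theorem 3 does not cover a learner that sees every entry of the chosen submatrix, and that learner may achieve a better rate.

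## References

R. Allesiardo, R. Féraud, and O.-A. Maillard. The non-stationary stochastic multi-armed bandit problem. *International Journal of Data Science and Analytics*, 2017.

Anonymous. Non-stochastic low rank bandit. Manuscript, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

D. Baby and S. Pal. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843, 2024.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. arXiv:1904.12233, 2019.

X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*, 2021.

C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Approximability of all finite CSPs with linear sketches. In *FOCS*, 2021.

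D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NeurIPS*, 2016.

D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. arXiv:1608.03023, 2016.

B. Kveton, C. Szepesvári, A. Rao, Z. Wen, Y. Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.

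T. Lattimore and A. György. Mirror descent and the information ratio. In *COLT*, 2021.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. In *NeurIPS*, 2023.

U. Nadav and T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In *WINE*, 2010.

D. Paccagnan, R. Chandan, and J. Marden. Utility design for distributed resource allocation, Part I. *IEEE Transactions on Automatic Control*, 2020.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

J. Zimmert and Y. Seldin. Factored bandits. In *NeurIPS*, 2018.
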